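# The Learning Speed of Belief Revision

Claude

*Autonomous unpublished manuscript*

**Abstract**

Several methods of iterated belief revision make refuted possibilities less plausible by an amount called the *boost*. Kelly found that a boost of 2 lets Darwiche and Pearl's ratchet method identify every identifiable set of outcome streams. This paper asks what boost is needed to find the truth *without avoidable delay*, that is, with undominated convergence time. No finite boost suffices, even for finite problems. For problems with $N$ hypotheses, the least sufficient boost for the ratchet is $\Theta(\log\log N)$. For problems that can be solved without delay using $d$ retractions, it is $\Theta(\log d)$, and it rises to exactly $d$ if retractions must also be minimized. On Boolean problems, Spohn's method needs exactly $d+1$ if the agent entertains only Boolean worlds, but only $\Theta(\log d)$ if she also entertains an outcome that never occurs.

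## 1 Introduction

An agent who never discards a possibility must keep the refuted ones from returning. Suppose she demotes each of them by a finite amount. Whenever an observation surprises her, she promotes the possibilities that predicted it, including those that earlier observations refuted. After enough surprises, one of these may again be most plausible, and then she has forgotten something she saw.

Kelly [10] [11] called the resulting conflict between prediction and memory *inductive amnesia*, and he showed that a small demotion can overcome it. With a boost of 1, the method of Darwiche and Pearl [4] fails on very simple problems. With a boost of 2 and a suitable initial state, it solves every solvable identification problem. By the standard of eventual success, larger boosts have nothing to add.

But an agent can protect her memory by waiting. If she suspends judgment until the data settle an issue, she is not surprised, and no refuted possibility is promoted. So it is natural to ask what boost she needs if she may not wait. The usual requirement, going back to Gold [6], is that no rival method should reach the truth as soon in every case and sooner in some. Kelly observes that Spohn's method [16] meets this requirement with a boost of 2 on his tail reversal problems. I show that the boost required in general is unbounded, and I determine its order of growth.

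To my knowledge, the question has not been raised before. Kelly, Schulte and Hendricks [12] and Martin and Osherson [14] study what is compatible with general principles of revision. The latter authors consider efficiency, but their agents revise a fixed starting theory by the total data, so that memory is not at issue. Later work on concrete methods [2] [1] concerns which problems can be solved by conditioning, lexicographic revision and minimal revision, none of which has a boost parameter.

I begin with the methods and the standard of efficiency, and then grade problems by the number of retractions that efficiency demands. The negative and positive results follow. All proofs are in the appendix.

## 2 Iterated Belief Revision

Let $W$ be a set of worlds. An *epistemic state* is a partial map $r$ from $W$ to the ordinals that takes the value 0.¹ Call $r(w)$ the *rank* of $w$. The agent's belief state $B(r)$ is the set of worlds of rank 0. For a proposition $E\subseteq W$ meeting the domain of $r$, let $r(E)$ be the least rank in $E$, and for $w\in E$ let

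$$r(w|E)=-r(E)+r(w).$$

I consider the three families of methods in [10] that have a boost parameter $\alpha$. On input $E$, each preserves the domain of $r$ and gives every $w\in E$ the rank $r(w|E)$. They differ in the rank they give to a refuted world $w\notin E$.

| Method | New rank of a refuted world |
|---|---|
| $*_{A,\alpha}$, after Goldszmidt and Pearl [7] | $\alpha$ |
| $*_{J,\alpha}$, Spohn's version of Jeffrey conditioning [16] | $r(w\mid W-E)+\alpha$ |
| $*_{R,\alpha}$, the ratchet of Darwiche and Pearl [4] | $r(w)+\alpha$ |

Unless I say otherwise, $\alpha$ is a positive integer. Logarithms have base 2.

¹ This is Spohn's convention. Every revised state satisfies it, so the negative results extend to other initial states if one fixed outcome is prefixed to the streams in each problem.

## 3 Learning without Delay

As in [10], worlds are *outcome streams*, or infinite sequences of natural numbers. At stage $n$ of stream $e$, the agent receives the proposition $[n,e(n)]$, where $[n,b]=\{w:w(n)=b\}$. Write $e|n$ for the first $n$ outcomes, $|u|$ for the length of a finite sequence $u$, and $\preceq$ for the initial segment relation.

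A *problem* is a nonempty set $P$ of streams. It is *Boolean* if its streams contain only 0s and 1s. A *node* is a finite initial segment of a member of $P$, and $P_u$ is the set of members of $P$ that extend $u$.

A *learner* $M$ maps finite sequences to propositions. Its *convergence time* on $e$ is the least $k$ such that $M(e|n)=\{e\}$ for all $n\ge k$. It *identifies* $P$ if this time exists for each $e\in P$. It is *efficient* on $P$ if, in addition, no learner converges at least as soon on every member of $P$ and sooner on some member.

An *agent* $(r,*)$ is the learner $u\mapsto B(r_u)$, where $r_u$ results from revising $r$ by the outcomes in $u$, in order. Say that $*$ *can efficiently identify* $P$ if $(r,*)$ is efficient on $P$ for some $r$. The initial state may have infinite ranks, and its domain may contain worlds outside $P$.

Efficient learners are also called *data-minimal*. The following characterization is standard [6] [9] [15].

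**Proposition 1** *A learner $M$ that identifies $P$ is efficient on $P$ just in case for each node $u$ there is a stream $g(u)\in P_u$ such that $M(v)=\{g(u)\}$ whenever $u\preceq v\prec g(u)$.*

Thus an efficient learner always believes a single unrefuted member of $P$, and keeps it until it is refuted. Call $g(u)$ its *conjecture* at $u$. It *retracts* at the node $ub$ if $g(ub)\ne g(u)$.

With boost $\omega$, all three methods can believe the first unrefuted stream in a fixed enumeration of $P$, so they can efficiently identify every identifiable problem. The issue is what finite boosts can do.

## 4 Counting Retractions

The *degree* of $P$ is the least $d$, if there is one, such that some efficient learner retracts at most $d$ times on each member of $P$.

This extends Kelly's scale of difficulty. His problem $G^n(z)$ consists of the streams obtained from $z=000\ldots$ by at most $n$ reversals of the tail. It has degree $n$, as witnessed by the learner who always conjectures that no more reversals are coming. The union $G^\omega(z)$ of these problems is the set of eventually constant Boolean streams.

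A problem with $N$ members has degree at most $\log N$. For let the conjecture always follow a branch containing as many of the remaining streams as possible, with a fixed rule for ties. Then each retraction eliminates at least half of them. This is the halving argument of Barzdin and Freivalds [3].

## 5 Negative Results

A simple example already separates efficiency from learning power.

**Proposition 2** *Let $P$ consist of the members of $G^\omega(z)$ whose eventual value equals their first outcome. None of the three methods can efficiently identify $P$ with a finite boost.*

This example depends on there being infinitely many hypotheses. On a finite problem, each method succeeds with boost 1 if the agent ranks all the hypotheses equally and waits. One might therefore expect some fixed boost to secure efficiency on finite problems. The main negative result is that none does.

**Proposition 3** *Let $\ell=4\alpha+4$. There is a finite $P\subseteq G^\omega(z)$ with*

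$$\log|P|\le \ell\,2^{\ell+1}$$

*that none of $*_{A,\alpha}$, $*_{J,\alpha}$, $*_{R,\alpha}$ can efficiently identify.*

Since $*_{J,2}$ can efficiently identify all of $G^\omega(z)$ [10], ruling out hypotheses in advance can make efficiency unattainable. The added knowledge permits faster learning, and the agent cannot keep up.

The proof uses Hamming's parity checks [8]. Some streams contain a long message followed by its check digits. Others contain a message followed by arbitrary digits. An efficient agent who reads a stream of the second kind must guess those digits, and she will often be surprised. But any digits whatever are the correct check for a slightly different message. So some stream of the first kind has been refuted only a few times and gains from every one of these surprises. The argument applies to any method that conditions the unrefuted worlds as above and raises no rank by more than $\alpha$.

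Two of the methods have a further weakness: they can pull a very implausible world *down* to rank $\alpha$ when it is refuted.

**Proposition 4** *For each $d\ge1$ there is a Boolean problem of degree $d$, with $2^{d+1}$ members, such that for all $\alpha\le d$:*

1. *$*_{A,\alpha}$ cannot efficiently identify it;*
2. *$*_{J,\alpha}$ cannot efficiently identify it from an initial state whose domain contains only Boolean streams.*

For $*_{A,\alpha}$, the same bound in terms of degree follows from Kelly's result on the infinite problem $G^d(z)$ [10, Proposition 3].

Finally, all three methods need a large boost if the agent must retract as little as efficiency allows.

**Proposition 5** *For each $d\ge 1$ there is a Boolean problem of degree $d$, with $2^{d+1}-1$ members, with the following property. If an agent using one of the three methods is efficient on it and retracts at most $d$ times on each member, then $\alpha\ge d$.*

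## 6 Positive Results

The last two bounds are met by ranking each stream according to the number of retractions it causes.

**Proposition 6** *Let $d\ge1$, and let $M$ be efficient on $P$ with at most $d$ retractions on each member. There is a state with domain $P$ from which $*_{A,d+1}$, $*_{J,d+1}$ and $*_{R,d}$ all reproduce the beliefs of $M$ at every node.*

The main positive result is that the ratchet can manage with an exponentially smaller boost.

**Proposition 7** *Let $P$ have degree at most $d$, where $d\ge 1$, and let*

$$\alpha\ge 4\log(d+1)+5.$$

*Let $\pi$ assign positive numbers with sum at most 1 to the members of $P$. Then there is an integer-valued state $r$ with domain $P$ such that $(r,*_{R,\alpha})$ is efficient on $P$. The number of its retractions on $e\in P$ is less than both*

$$\log\frac1{\pi(e)}+\log(d+1)+2\qquad\text{and}\qquad (d+1)\bigl(\log(d+1)+2\bigr).$$

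The difficulty in choosing $r$ is circular. An unexpected outcome should be very implausible, so that the worlds predicting it are harmless if it does not occur. But if it does occur, its implausibility is subtracted from the rank of every previously refuted world that predicted it. So the rank that can safely be given to each branch depends on the ranks of the others. I resolve the circle by a fixed point argument with real-valued weights, and then round the weights to ranks in a way that leaves a unique conjecture at each node.

Spohn's method can do almost as well, provided that there is an outcome to spare.

**Proposition 8** *Suppose that some outcome occurs in no member of $P$. Then the state in Proposition 7 can be extended to further worlds so that $*_{J,\alpha+1}$ reproduces the beliefs of $(r,*_{R,\alpha})$ at every node.*

Propositions 3 and 7 together place the least boost with which the ratchet can efficiently identify every problem of degree at most $d\ge2$ between

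$$\tfrac14(\log d-\log\log d-5)\qquad\text{and}\qquad\lceil4\log(d+1)\rceil+5.$$

Indeed, a sufficient boost must satisfy $\ell2^{\ell+1}>d$ for $\ell=4\alpha+4$. Combining the other results in the same way, and using the halving bound, we obtain:

**Proposition 9** *The least boost that suffices for efficient identification of all Boolean problems of a given degree or size is as follows.*

| Method | Degree at most $d$ | At most $N$ members |
|---|---|---|
| $*_R$ | $\Theta(\log d)$ | $\Theta(\log\log N)$ |
| $*_J$ | $\Theta(\log d)$ | $\Theta(\log\log N)$ |
| $*_J$, with Boolean worlds only | $d+1$ | $\log N+O(1)$ |
| $*_A$ | $d+1$ | $\log N+O(1)$ |
| $*_R$, with no more retractions than the problem's degree | $d$ | $\log N+O(1)$ |

## 7 Discussion

Measured by what they can identify, all ratchets with boost at least 2 are alike. Measured by what they can identify without delay, they fall into infinitely many levels. The largest degree that a boost can always handle grows exponentially with the boost, and the largest number of hypotheses grows doubly exponentially.

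The last few retractions are the expensive ones to avoid. On the problem of Proposition 5, an efficient ratchet needs boost $d$ to keep within $d$ retractions. By Proposition 7 with uniform $\pi$, a boost of about $4\log d$ keeps it within $d+\log(d+1)+3$.

The results also identify what is gained by Darwiche and Pearl's modification of Spohn's rule. Over Boolean worlds, the modification saves an exponential amount of boost. Spohn's agent can recover the saving by always regarding it as barely implausible that the next observation will be of an entirely new kind. The suspicion is refuted at every stage. But since her rule sends the most plausible refuted world to rank $\alpha$, the suspicion ensures that all the other refuted worlds move upward.

I have not determined the constant in the logarithmic bound, beyond placing it between $1/4$ and $4$. Nor does the fixed point argument provide a fast algorithm for finding the initial state.

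## Appendix: Proofs

### Proof of Proposition 1

The condition says that for each node $u$, some member of $P_u$ has convergence time at most $|u|$.

Suppose this fails at $u$. Choose $e\in P_u$ with the least convergence time $k$, so that $k>|u|$. Change the output to $\{e\}$ at $e|n$ for $|u|\le n<k$. This speeds convergence on $e$. It delays no member of $P_u$, since none had converged before $k$, and it affects no other member of $P$. So $M$ is not efficient.

Conversely, suppose the condition holds and $M'$ converges on $e\in P$ at a time $k$ earlier than $M$ does. By time $k$, $M$ has converged on some $e'\in P_{e|k}$, and $e'\ne e$. Since $M'(e'|k)=\{e\}$, the learner $M'$ is slower on $e'$. ∎

### A bound on surprises

Fix an agent that uses one of the three methods and is efficient on $P$, with conjectures $g$. Its domain includes $P$, so $r_u$ is defined at every node. The *surprise* at a node $ub$ is

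$$s(ub)=r_u([\,|u|,b\,]).$$

The surprise *at position $k$* of a node $u$ is $s(u|(k+1))$.

**Lemma A** *Let $t\preceq u$ be nodes.*

1. *For each node $ub$, $s(ub)=0$ if and only if $ub\prec g(u)$.*
2. *Suppose $r_t(w)$ is finite. Among the positions $k$ with $|t|\le k<|u|$, let $I$ contain those where $w$ agrees with $u$, and $\Delta$ the rest. Then*
$$r_u(w)+\sum_{k\in I}s(u|(k+1))\le r_t(w)+\alpha|\Delta|,$$
*and all the terms are finite.*
3. *If the surprises at positions $|t|,\ldots,|u|-1$ of $u$ are finite, their sum is $r_t(g(u))$.*

*Proof.* Part 1 holds because $g(u)$ is the only world of rank 0 in $r_u$. For part 2, at a position of agreement the surprise is at most the current rank of $w$ and is subtracted from it. At any other position, the rank rises by at most $\alpha$. For part 3, $g(u)$ agrees with $u$ throughout and ends at rank 0. ∎

### Proof of Proposition 2

Suppose the agent is efficient. Let $w$ be its initial conjecture, and obtain $e$ by reversing only the first outcome of $w$. Then $e\notin P$, but every initial segment of $e$ is a node. Each conjecture made along $e$ belongs to $P$, so it is eventually refuted. Hence there are infinitely many positive surprises along $e$. But by Lemma A.2, applied to $w$, the surprises after the first position sum to at most $\alpha$. ∎

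### Proof of Proposition 3

**The problem.** Let $V=\mathbb F_2^\ell$ and $m=\ell2^\ell$. Index the positions of $x\in\{0,1\}^m$ by the pairs $(i,v)$ with $1\le i\le\ell$ and $v\in V$. Define $c(x)\in V^\ell$ by

$$c(x)_i=\sum_{v\in V}x(i,v)\,v,$$

and regard members of $V^\ell$ as Boolean strings of length $\ell^2$. For $a\in V^\ell$, obtain $x^a$ from $x$ by reversing the $\ell$ bits at the positions $(i,a_i)$. Then

$$c(x^a)=c(x)+a.$$

Put

$$Q=\{0\,x\,c(x)\,0^\omega: x\in\{0,1\}^m\}\ \cup\ \{1\,x\,y\,0^\omega:x\in\{0,1\}^m,\ y\in V^\ell\}.$$

For each row of the following table, $P$ contains $w_0$, $w_1$, and the streams $te$ with $e\in Q$. It contains nothing else.

| | $w_0$ | $w_1$ | $t$ |
|---|---|---|---|
| first row | $10000\,0^\omega$ | $11000\,1^\omega$ | $11100$ |
| second row | $00000\,0^\omega$ | $00010\,1^\omega$ | $00011$ |

Thus $P\subseteq G^\omega(z)$ and $\log|P|\le m+\ell^2+2\le2m$, as required. Suppose that an agent with boost $\alpha$ is efficient on $P$.

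**Two plausible refuted worlds.** I claim that for one of the rows,

$$r_t(w_0)\le5\alpha\quad\text{and}\quad r_t(w_1)\le5\alpha.\tag{1}$$

Let $w$ be the initial conjecture. The following steps all use Lemma A.

If $w$ begins with 0, it begins with 000. Use the first row. We have $r_1(w)\le\alpha$, so $s(10)\le\alpha$. Since $P_{10}=\{w_0\}$, it follows that $r_1(w_0)\le\alpha$, and so $r_t(w_0)\le3\alpha$. Likewise $r_{11}(w)\le2\alpha$, so $r_{11}(w_1)=s(110)\le2\alpha$, and $r_t(w_1)\le3\alpha$.

If $w$ begins with 1, its fourth and fifth outcomes are 0. Use the second row. We have $r_{000}(w)\le3\alpha$, so $r_{000}(w_0)=s(0000)\le3\alpha$, and $r_t(w_0)\le5\alpha$. Likewise $r_{0001}(w)\le4\alpha$, so $r_{0001}(w_1)=s(00010)\le4\alpha$, and $r_t(w_1)\le5\alpha$. This proves (1).

Fix this row. For a node $tv$, let $S(v)$ be the sum of its surprises after $t$. By Lemma A.2, $w_0$ bounds the surprises at the 0s of $v$, and $w_1$ bounds those at the 1s. Adding the two bounds gives

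$$S(v)\le\alpha(|v|+10).\tag{2}$$

In particular, these sums are finite, and $r_t(g(tv))=S(v)$ by Lemma A.3. One of $S(0)$ and $S(1)$ is zero, and the other is at most $5\alpha$ by (1). So

$$S(0)+S(1)\le5\alpha.\tag{3}$$

**Comparing the halves of $Q$.** The stream $g(t1x)$ disagrees with the node $t0x$ at just one position. By Lemma A.2,

$$S(0x)-S(0)\le S(1x)+\alpha.\tag{4}$$

Next let $a\in V^\ell$ and $y=c(x)+a$. The only member of $P$ extending $t0x^a$ is $t\,0\,x^a\,y\,0^\omega$, so this stream has rank $S(0x^a)$ at $t$. It disagrees with the node $t1xy$ at the first position after $t$ and at the $\ell$ reversed positions. Let $F(x,a)$ be the sum of the surprises of $t1x$ at those $\ell$ positions. By Lemma A.2,

$$S(1xy)-S(1)-F(x,a)\le S(0x^a)+(\ell+1)\alpha.\tag{5}$$

**Averaging.** Choose $x$ and $a$ independently and uniformly. Then $x^a$ is uniform. Given $x$, each of its positions is reversed with probability $2^{-\ell}$. So by (2), and since $\ell\ge8$,

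$$\mathbb E\,F(x,a)\le2^{-\ell}\alpha(m+11)\le(\ell+1)\alpha.$$

Taking expectations in (5), and using (4) and (3), we get

$$\mathbb E\,[S(1xy)-S(1x)]\le(2\ell+8)\alpha=\frac{\ell^2}2-8.$$

On the other hand, $y$ is uniform given $x$. At each of its $\ell^2$ positions, at most one of the two outcomes has surprise 0, and the other has surprise at least 1. So the same expectation is at least $\ell^2/2$, a contradiction. ∎

### Proof of Proposition 4

Let $K=2^d$, and list $\{0,1\}^d$ as $y_0,\ldots,y_{K-1}$. Let $P$ consist of the streams

$$0^K\,y_i\,0^\omega\qquad\text{and}\qquad w_i=0^i\,1\,0^{K-i-1}\,y_i\,0^\omega\qquad(i<K).$$

An efficient learner whose first conjecture extends $0^K$ retracts at most $d$ times. Against any efficient learner, we can choose the digits following $0^K$ one at a time so that all $d$ of them force retractions. So the degree is $d$.

Given an efficient agent, let $y_i$ be the digits so chosen. I claim that $w_i$ has rank $\alpha$ at the node $0^{i+1}$. For $*_{A,\alpha}$ this is immediate. For $*_{J,\alpha}$, note that $g(0^i1)=w_i$, so at $0^i$ the world $w_i$ has least rank in $[i,1]$. In a Boolean domain, the worlds in $[i,1]$ are exactly those refuted by $[i,0]$, and the claim follows.

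From $0^{i+1}$ to $0^Ky_i$, the stream $w_i$ agrees with every outcome, and the surprises total at least $d$. Its final rank is at least 1, since it is not the conjecture. By Lemma A.2, $\alpha\ge d+1$. ∎

### Proof of Proposition 5

Let

$$P=\{1^d0^\omega\}\cup\{1^i\,0\,1^{d-i-1}\,y\,0^\omega:\ i<d,\ y\in\{0,1\}^{d-i}\}.$$

An efficient learner that predicts 0 at each node $1^i$ with $i<d$ retracts at most $d$ times. The streams with $i=0$ can force $d$ retractions, so the degree is $d$.

Conversely, an efficient learner with at most $d$ retractions must make those predictions. Otherwise, let $i<d$ be least such that it predicts 1 at $1^i$. It has already retracted $i$ times. The outcome 0 forces one more retraction, and a suitable $y$ forces another $d-i$.

So the initial conjecture $w$ begins with $01^{d-1}$, and every position of the node $1^d$ has positive surprise. Lemma A.2 gives $r_{1^d}(w)+(d-1)\le\alpha$, where $r_{1^d}(w)\ge1$. ∎

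### Proof of Proposition 6

Let $i(u)$ be the number of retractions of $M$ up to and including $u$, and let $r(w)$ be their total number on $w\in P$. We show by induction that at each node $u$:

- every $w\in P_u$ has rank $r(w)-i(u)$;
- every other member of $P$ has rank at least $d+1-i(u)$.

This suffices, since the conjecture of $M$ is then the only world of rank 0.

Both statements hold initially. Suppose they hold at $u$, and let $ub$ be a node. The least rank at $u$ of a member of $P_{ub}$ is $i(ub)-i(u)$, which is less than $d+1-i(u)$. So this is the amount subtracted from all the worlds agreeing with $b$, and both statements persist for them.

A world that disagrees with $b$ gets rank at least $d+1$ under $*_{A,d+1}$ and $*_{J,d+1}$. Under $*_{R,d}$ it gets rank at least $d$, which is enough if $i(ub)\ge1$. If $i(ub)=0$, that world was not the conjecture at $u$, so it gets rank at least $d+1$. ∎

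### Proof of Proposition 7

Put $h=d+1$ and $\varepsilon=1/(8h^2)$. Fix an efficient learner with conjectures $g$ and at most $d$ retractions. It serves only to organize the construction, and the final agent may make different conjectures. Since every member of $P$ is some $g(u)$, the set $P$ is countable.

Call a node a *turn* if this learner retracts there. No node has more than $d$ turns among its initial segments. A *head* is a turn or the empty node $\emptyset$. The *run* of a head $t$ consists of the nodes $u$ with $t\preceq u\prec g(t)$. The runs partition the nodes. Let $C(t)$ be the set of turns $ub$ such that $u$ is on the run of $t$.

**Weights.** A *system of factors* assigns a number $p_v\in(0,1]$ to each nonempty node, so that $p_v=1$ unless $v$ is a turn, and

$$\sum_{v\in C(t)}p_v\le1\quad\text{for every head }t.\tag{6}$$

Let $q(u)$ be the product of the factors along $u$, and define $q(w)$ likewise for $w\in P$. Put $\mu(u)=\sum_{w\in P_u}q(w)$. Then

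$$q(u)=q(g(u))=\max_{w\in P_u}q(w),\qquad q(u)\le\mu(u)\le h\,q(u).\tag{7}$$

For the last inequality, induction on $i$ using (6) shows that the members of $P_u$ with exactly $i$ turns beyond $u$ have total weight at most $q(u)$. Only $i=0,\ldots,d$ can occur.

Now update the weights multiplicatively, somewhat as in [13]. Start with $q_\emptyset(w)=q(w)$, and put

$$q_{ub}(w)=\begin{cases}q_u(w)/p_{ub}&\text{if }w(|u|)=b,\\ \varepsilon\,q_u(w)&\text{otherwise.}\end{cases}$$

Writing $\Delta(u,w)=\{k<|u|:u(k)\ne w(k)\}$, we have

$$q_u(w)=\frac{q(w)}{q(u)}\prod_{k\in\Delta(u,w)}\varepsilon\,p_{u|(k+1)}.\tag{8}$$

**Lemma B** *There is a system of factors such that $q(w)\ge\pi(w)/2$ for all $w\in P$, and $q_u(w)\le7/8$ for every node $u$ and every $w\in P-P_u$.*

*Proof.* First let $P$ be finite, so that there are finitely many turns. If there are none, $P$ is a singleton and the claim is trivial. For any system of factors, define

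$$\Phi(u)=\frac{\pi(P_u)}{2q(u)}+\sum_{w\in P-P_u}q_u(w),$$

and for each turn $v=ub$ define

$$a_v=\frac{\pi(P_v)}{2q(u)}+\sum_{\substack{w\in P-P_u\\ w(|u|)=b}}q_u(w).$$

Let $\eta=\min_w\pi(w)/(2|P|)$. The systems in which every factor is at least $\eta$ form a nonempty, compact, convex set of finite dimension. Map such a system to the one given by

$$p'_v=\frac{\min(a_v,1)}{\sum_{v'\in C(t)}\min(a_{v'},1)}\qquad(v\in C(t)).$$

The numerator is at least $\min_w\pi(w)/2$, and the denominator is at most $|P|$. So this is a continuous map of the set into itself. By Brouwer's theorem, every such map has a fixed point. Fix one.

I claim that a head $t$ with $i$ turns among its initial segments satisfies

$$\Phi(t)\le\tfrac12+3\varepsilon hi.\tag{9}$$

This is true of $\emptyset$. Suppose it is true of $t$. Since $i\le h-1$,

$$\Phi(t)+\varepsilon h\le\tfrac12+3\varepsilon h^2=\tfrac78.$$

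Along the run of $t$, the value $q(u)$ is constant. The weight of a stream is multiplied by $\varepsilon$ at each disagreement with the run and is otherwise unchanged. By (7) and (8), the members of $P_t$ have total weight at most $h$ at $t$. Hence every $u$ on the run satisfies

$$\Phi(u)\le\Phi(t)+\varepsilon h\le\tfrac78,\qquad\sum_{w\in P}q_u(w)\le h+1.\tag{10}$$

Let $Z=\sum_{v\in C(t)}a_v$. The first terms of the $a_v$ total at most $\pi(P_t)/(2q(t))$, since the sets $P_v$ are disjoint. A stream $w$ contributes to the second terms only when it disagrees with the run, and to at most one $a_v$ for each disagreement. Its successive contributions are therefore at most

$$q_t(w),\quad\varepsilon q_t(w),\quad\varepsilon^2q_t(w),\quad\ldots$$

If $w\in P_t$, the first of these is absent, because $w$ still belongs to $P_u$ at the node $u$ where it first departs from the run. Consequently,

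$$Z\le\frac{\Phi(t)+\varepsilon h}{1-\varepsilon}\le1,$$

and so $Z\le\Phi(t)+\varepsilon h+\varepsilon Z\le\Phi(t)+\varepsilon(h+1)$.

In particular $a_v\le1$ for each $v\in C(t)$, so the fixed point equation reads $p_v=a_v/Z$. For $v=ub\in C(t)$, the update rule and (10) now give

$$\Phi(v)=\frac{a_v}{p_v}+\varepsilon\sum_{w(|u|)\ne b}q_u(w)\le\Phi(t)+2\varepsilon(h+1)\le\Phi(t)+3\varepsilon h,$$

since $h\ge2$. This proves (9), and hence (10) at every node. The bound on $q_u(w)$ follows at once. Taking $u\prec w$ beyond the last turn of $w$, we also get $\pi(w)/(2q(w))\le\Phi(u)<1$.

Now let $P$ be infinite. Write it as an increasing union of finite sets $P^n$ such that $w\in P^n$ and $u\prec w$ imply $g(u)\in P^n$. This is possible because the conjectures made along any one stream form a set of at most $h$ streams with this closure property. The turns of $P^n$ are just the turns of $P$ that are nodes of $P^n$.

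Apply the finite case to each $P^n$. For every turn $v$, the resulting factors eventually lie in the interval $[\pi(g(v))/2,\,1]$, since $p_v\ge q(g(v))$. By a diagonal argument, pass to a subsequence on which every factor converges. The limits are positive. They satisfy (6), because every finite partial sum does. Each required inequality is a closed condition on finitely many positive factors, by (8), so it too holds in the limit. ∎

Fix factors as in Lemma B. The weights may have ties, which must be removed. The next lemma produces what is called a unique-minimum coloring of the sets $P_u$ (compare [5]), by the familiar device of ranking a subtree by the logarithm of its weight. Put

$$H(u)=\lfloor\log\mu(u)\rfloor.$$

This function never increases along a path.

**Lemma C** *There is an integer-valued state $r$ with domain $P$ such that:*

1. *each $P_u$ has a unique member $f(u)$ of least rank;*
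2. *each $e\in P$ equals $f(e|n)$ for all large $n$, and $H$ is strictly decreasing along the sequence consisting of $\emptyset$ and the initial segments of $e$ at which $f$ changes;*
3. *$H(\emptyset)-\log h\le r(w)+\log q(w)<H(\emptyset)+1$ for every $w\in P$.*

*Proof.* We recursively designate certain nodes as *starts*, beginning with $\emptyset$. Given a start $t$, consider the nodes $u\succeq t$ with $H(u)=H(t)$. They form a chain, since two incomparable ones would give $\mu(t)\ge2^{H(t)+1}$. If the chain is finite, let $u^*$ be its last node. If it is infinite, it contains at most $d$ turns, and we let $u^*$ be a member beyond all of them. In either case, the whole chain lies on the stream $w_t=g(u^*)$. Put

$$r(w_t)=H(\emptyset)-H(t).$$

Designate as new starts all nodes $ub$ such that $t\preceq u\prec w_t$ and $ub\not\prec w_t$. These nodes are off the chain, so $H(ub)<H(t)$. Their sets $P_{ub}$ partition $P_t-\{w_t\}$.

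Along any $e\in P$, the function $H$ is bounded below by $\lfloor\log q(e)\rfloor$. So $e$ passes through a last start $t$, and then $e=w_t$. Thus every member of $P$ receives exactly one rank. If $t$ is the last start with $t\preceq u$, then $w_t\in P_u$, and every other member of $P_u$ passes through a later start and has greater rank. This proves parts 1 and 2.

Finally, (7) gives

$$2^{H(t)}/h\le\mu(u^*)/h\le q(w_t)\le\mu(u^*)<2^{H(t)+1},$$

which yields part 3. ∎

**Running the ratchet.** Write $r[u]=r(f(u))$. For $w\in P$, define

$$R_u(w)=r(w)-r[u]+\sum_{k\in\Delta(u,w)}\bigl(\alpha+r[u|(k+1)]-r[u|k]\bigr).\tag{11}$$

On $P_u$, this function is nonnegative and vanishes only at $f(u)$. I claim that it is positive on $P-P_u$.

By Lemma C.3, the numbers $r(w)+\log q(w)$ lie in a closed interval of length $D=\log h+1$. The numbers $r[u]+\log q(u)$ lie in the same interval, because $r[u]$ and $-\log q(u)$ are the minima of $r$ and $-\log q$ on $P_u$. Comparing (11) term by term with the negative logarithm of (8) therefore gives

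$$R_u(w)\ge-\log q_u(w)-D+|\Delta(u,w)|\,\bigl(\alpha-\log(1/\varepsilon)-D\bigr).$$

By hypothesis, $\alpha\ge4\log h+5=\log(1/\varepsilon)+2D$. If $w\notin P_u$, then $|\Delta(u,w)|\ge1$, so Lemma B gives $R_u(w)\ge-\log q_u(w)>0$, as claimed.

Next, $r_u=R_u$ at every node. This holds at $\emptyset$. Suppose it holds at $u$, and let $ub$ be a node. If $w(|u|)\ne b$, then (11) gives $R_{ub}(w)=R_u(w)+\alpha$. On the remaining worlds, $R_{ub}$ differs from $R_u$ by a constant and has minimum 0. This is exactly the ratchet's update.

Hence $B(r_u)=\{f(u)\}$ at every node. By Lemma C.2 the agent identifies $P$. The least member of $P_u$ remains least until it is refuted, so the agent is efficient by Proposition 1.

**Counting retractions.** By the construction in Lemma C, each retraction raises the initial rank of the conjecture by at least 1. So the number of retractions on $e$ is at most

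$$r(e)<H(\emptyset)+1-\log q(e)\le\log h+2+\log\frac1{\pi(e)}.$$

Also, $q(e|n)$ takes at most $h$ values as $n$ varies. By (7), each of these is compatible with fewer than $\log h+2$ values of $H(e|n)$. So by Lemma C.2 there are fewer than $h(\log h+2)$ retractions. ∎

### Proof of Proposition 8

Let $\star$ be the unused outcome, and keep $r$ and $f$ from the preceding proof. For each node $v$, add the world $y_v=v\star\star\star\cdots$ with rank $r(f(v))+1$. Call the extended state $r'$. Let $r'_u$ be its revisions under $*_{J,\alpha+1}$, while $r_u$ continues to denote the revisions of $r$ under $*_{R,\alpha}$.

The worlds $y_v$ and $f(v)$ agree before position $|v|$, and Spohn's method shifts worlds that agree on an outcome by the same amount. Hence

$$r'_u(y_v)=r'_u(f(v))+1\qquad\text{whenever }|v|\ge|u|.\tag{12}$$

We show by induction that $r'_u\ge r_u$ on $P$, with equality on $P_u$. This holds initially. Suppose it holds at $u$, let $ub$ be a node, and put $E=[\,|u|,b\,]$.

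If $y_v\in E$, then $|v|>|u|$ and $f(v)\in E$. By (12), the minimum of $r'_u$ on $E$ is therefore attained in $P$. The minimum of $r_u$ on $E$ is attained at $f(ub)\in P_u$, where the two states agree. So $r'_u(E)=r_u(E)$, and the two methods lower the members of $P\cap E$ by the same amount.

The world $y_u$ lies outside $E$, and by (12) it has rank 1. So $r'_u(W-E)\le1$, and $*_{J,\alpha+1}$ raises every refuted world by at least $\alpha$. This completes the induction.

Thus $f(u)$ is the only member of $P$ of rank 0 in $r'_u$. An added world $y_v$ has positive rank by (12) if $|v|\ge|u|$. If $|v|<|u|$, it was refuted by the latest outcome and has rank at least $\alpha+1$. So $B(r'_u)=\{f(u)\}$. ∎
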